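# SUBMODULAR MAXIMIZATION WITH PREDICTIONS: A DUALITY THEOREM FOR THE PRICE OF ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm that maximizes a monotone submodular objective through a surrogate keeps a constant fraction of the optimum under some notions of error and none under others. Each notion has so far needed its own algorithm and its own lower bound. We treat at once every notion that bounds the surrogate by a multiple of the objective and is preserved by nonnegative sums and by substituting sets for elements. For each, the best ratio of randomized polynomial-query algorithms is the value of an infinite linear program, in which the surrogate appears only through average marginal gains. Dual solutions give algorithms for every matroid constraint. Primal solutions give exponential query lower bounds for a cardinality constraint. In the general theorem, both sides allow a small fixed perturbation of the oracle, which may be taken arbitrarily small.

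We solve the program for four models with marginal-gain error $\eta>1$. For submodular surrogates the ratio is $\min\{1/\eta,r\}$, where $\eta^r=e(1-r)$. So for $\eta\ge2.1$, polynomially many queries approach the worst-case ratio of unlimited queries. For coverage objectives whose weights are known within a factor $\eta$, the ratio is $\min\{1/\eta,1-1/e\}$: weight errors up to a factor $1.58$ leave the classical guarantee intact.

## 1 INTRODUCTION

Subset selection is often carried out on a learned model of the objective, and what survives depends on how the model errs. If every value is correct up to a small fixed factor, polynomially many queries guarantee no constant fraction of the optimum (Horel & Singer, 2016; Hassidim & Singer, 2017). If every marginal gain is correct up to a factor $\eta$, greedy guarantees $1-e^{-1/\eta}$ (Goundan & Schulz, 2007).

Anonymous (2027) studies the second model in depth. That paper computes greedy's exact ratio and shows that unlimited queries give $1/\eta$. It also proves greedy optimal, on large ground sets, among deterministic algorithms with the same number and size of queries. It concludes that the place where error is measured decides what is possible. It leaves open randomized algorithms, queries of arbitrary size, and submodular surrogates.

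Values and marginal gains are only two of the places where error can be measured. Consider a coverage objective in which each client's weight is estimated within a factor $3/2$. The marginal-gain bound promises $0.487$ of the optimum, and greedy can end below $0.523$. We show that another algorithm obtains $0.632$, as much as the classical guarantee gives with exact weights. The structure of an error therefore affects both the price and the right algorithm. This raises a general question:

*Given a description of how the surrogate may differ from the objective, what is the best guarantee with polynomially many queries, and which algorithm achieves it?*

We answer it for every description that satisfies three closure and boundedness conditions (Definition 1). The answer involves one kind of obstruction. Let elements arrive at random, at fixed rates. Suppose that, at every time, the surrogate assigns the same average gain to the arrivals as to the elements of a set $O$. We call such a process a *decoy* for $O$. An adversary can hide $O$ among many copies of a decoy. Conversely, if all decoys are nearly as valuable as the sets they imitate, a separating hyperplane assigns a weight to each time. Gradient ascent with these weights then finds a good set.

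**Technical contributions.** Theorem 1 shows that the value of the worst decoy is the optimal randomized ratio. The algorithm handles every matroid. The lower bound holds for a cardinality constraint and queries of any size, once the oracle may be perturbed by an arbitrarily small fixed amount.

Theorem 2 computes the value in the four models of Table 1. Its lower bounds need no perturbation, except for the bound $1-1/e$ in the last row. For submodular surrogates, Propositions 1 and 2 give greedy's exact ratio and show that randomization can be necessary.

*Table 1: Optimal randomized ratios with polynomially many queries, in the worst case over the budget. Each model is contained in the one above it.*

| What is known | Price | At $\eta=3/2$ | Equals $1/\eta$ when |
|---|---|---|---|
| Marginal gains within $\eta$ | $1-e^{-1/\eta}$ | 0.487 | never |
| The surrogate is also submodular | $\min\{1/\eta,r\}$, $\ \eta^r=e(1-r)$ | 0.542 | $\eta\ge2.1$ |
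| Sum of submodular terms, weights within $\eta$ | $\min\{1/\eta,r\}$, $\ r\big(1+(\eta-1)e^{-1/r}\big)=1-\frac1e$ | 0.580 | $\eta\ge1.8$ |
| Coverage, weights within $\eta$ | $\min\{1/\eta,\,1-1/e\}$ | 0.632 | $\eta\ge1.59$ |

## 2 MODEL AND PRELIMINARIES

All set functions vanish on $\emptyset$. We write $h(A\mid S)=h(S\cup A)-h(S)$ and $h(i\mid S)=h(\{i\}\mid S)$, which is zero for $i\in S$.

The objective $f$ is monotone submodular on a ground set $N$ of $n$ elements. The surrogate $g$ is a real set function on $N$. The feasible sets form a known matroid of rank $K\ge1$, and $\mathrm{OPT}$ is the largest value of $f$ on a feasible set. An algorithm queries the surrogate on arbitrary sets, never queries $f$, and returns a feasible set $T$. The instance is fixed before the algorithm draws its random bits. Only surrogate queries are counted.

**Definition 1 (Error model).** *An error model is a class $\mathcal C$ of pairs $(f,g)$ on finite ground sets, not all with $f\equiv0$, that has three properties.*

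1. *Sums. Nonnegative combinations of pairs in $\mathcal C$ on the same ground set are in $\mathcal C$.*
2. *Substitution. If $(f,g)\in\mathcal C$ and $(A_i)_{i\in N'}$ is a finite family of subsets of its ground set, then the pair $S\mapsto\big(f(\bigcup_{i\in S}A_i),\,g(\bigcup_{i\in S}A_i)\big)$ on $N'$ is in $\mathcal C$.*
3. *Boundedness. There is a constant $\Lambda\ge1$ with $|g|\le\Lambda f$ for all pairs in $\mathcal C$.*

The first property says that an error bound survives aggregation over users or data points. The second says that it survives deleting, duplicating and bundling items. For $\eta\ge1$ and $\beta\in(0,1)$, the following classes are error models.

- $\mathrm{Val}_\beta$: $(1-\beta)f\le g\le(1+\beta)f$.
- $\mathrm{Gain}_\eta$: $f(i\mid S)\le g(i\mid S)\le\eta f(i\mid S)$ for all $i,S$. Up to rescaling $g$, this is the model of Anonymous (2027).
- $\mathrm{Sub}_\eta$: the pairs in $\mathrm{Gain}_\eta$ with $g$ submodular.
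- $\mathrm{Shift}_\eta$: $f=\sum_jw_jh_j$ and $g=\sum_j\tilde w_jh_j$, with each $h_j$ monotone submodular and $0<w_j\le\tilde w_j\le\eta w_j$. This describes distribution shift with a bounded density ratio. The algorithm sees only the sum $g$.
- $\mathrm{Cov}_\eta$: the same, with each $h_j$ of the form $\mathbf 1[S\cap A_j\ne\emptyset]$.

For $\mathrm{Gain}_\eta$, substitution is valid because the gain of a set is a telescoping sum of gains of elements. The other checks are immediate, since substitution preserves monotone submodularity.

Definition 1 allows very rigid models, in which negligible differences between answers could carry information. The general theorem concerns guarantees that do not depend on such differences.

**Definition 2 (Perturbation).** *A $\delta$-perturbation of $g$ is a set function $\hat g$ with*
$$|\hat g(i\mid S)-g(i\mid S)|\le\delta\min\{f(i\mid S),\ \mathrm{OPT}/K\}\qquad\text{for all }i,S.$$

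### RELATED WORK

Three lines of work supply our tools. The first proves query lower bounds by hiding the optimum (Nemhauser & Wolsey, 1978; Feige et al., 2011). Vondrák (2013) turns any symmetry gap into such a bound, and Harshaw et al. (2019) obtain $1-e^{-\gamma}$ for weakly submodular objectives. Our hiding and smoothing lemmas adapt these arguments. A decoy is a symmetry gap in which only the surrogate has to look symmetric.

The second line designs non-oblivious algorithms. Filmus & Ward (2014) run local search on an auxiliary potential, and Zhang et al. (2022) average gradients along the segment from the origin. Pedramfar & Aggarwal (2024) abstract the resulting inequality as *upper-linearizability* and reduce it to online linear optimization. Our algorithm is an instance of that reduction, with the Poisson sampling used by Dughmi et al. (2011). What we add is that, for each error model, such inequalities reach the optimal ratio.

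The third line matches the two sides. Pedramfar & Aggarwal (2027) do so for weak diminishing returns and curvature, using explicit weights on the segment. The preprint arXiv:2612.50790 is closest in method: for non-monotone DR-submodular maximization, it turns the multipliers of a symmetry-gap linear program into an algorithm. Both query the objective itself and treat specific function classes. One theorem covering a whole family of problems follows the example of Raghavendra (2008).

Distributionally robust maximization (Staib et al., 2019) also considers uncertain weights. It maximizes the worst value over the weightings, whereas we compete with the optimum of each weighting.

## 3 THEORY

Section 3.1 states the duality theorem. Section 3.2 solves the program in four models. Section 3.3 compares the result with greedy and with deterministic algorithms. Full proofs are in the appendices.

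### 3.1 THE PRICE IS THE VALUE OF THE WORST DECOY

A *configuration* of $\mathcal C$ consists of a pair $(f,g)\in\mathcal C$ on some ground set $N$, rates $x\in(0,\infty)^N$, and a set $O\subseteq N$ with $f(O)>0$. No constraint is involved. Let $R_t$ contain each $i$ independently with probability $1-e^{-tx_i}$, and put
$$a(t)=\mathbb E f(R_t),\qquad D(t)=\sum_{i\in O}\mathbb E\,g(i\mid R_t)-\sum_{i\in N}x_i\,\mathbb E\,g(i\mid R_t).$$
Thus $D(t)$ measures how much the surrogate prefers $O$ to the arrivals at time $t$. Write $\|D\|=\sup_{t\ge0}|D(t)|$.

**Definition 3 (Price and certificate).** *The price of $\mathcal C$ is*
$$\alpha(\mathcal C)=\lim_{\kappa\downarrow0}\ \inf\{a(1):\ f(O)=1,\ \|D\|\le\kappa\},$$
*where the infimum is over configurations. A finite signed Borel measure $\mu$ on $[0,\infty)$ certifies $\rho$ if every configuration satisfies*
$$a(1)+\int D\,d\mu\ \ge\ \rho f(O).\tag{1}$$

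By substitution and scaling, every model has a one-element configuration with $O=N$, $f(O)=1$ and $x=1$. It has $D=0$ and $a(1)=1-1/e$. The infimum is nondecreasing as $\kappa\downarrow0$, so the limit exists and lies in $[0,1-1/e]$.

**Theorem 1 (Duality).** *Let $\mathcal C$ be an error model.*

*(a) The price $\alpha(\mathcal C)$ is the supremum of the certified values $\rho$.*

*(b) For every $\varepsilon>0$ there are $\delta>0$ and a randomized algorithm with $O_{\mathcal C,\varepsilon}(n^4K)$ queries such that the following holds. For every matroid and every $(f,g)\in\mathcal C$, given $g$ or any $\delta$-perturbation of it, the algorithm achieves $\mathbb Ef(T)\ge(\alpha(\mathcal C)-\varepsilon)\mathrm{OPT}$.*

*(c) For all $\varepsilon,\delta>0$ there are $c>0$ and an integer $\ell$ such that the following holds for all large $K$, with $n=\ell K$ and the constraint $|T|\le K$. Every randomized algorithm with at most $e^{cn}$ queries has $\mathbb Ef(T)\le(\alpha(\mathcal C)+\varepsilon)\mathrm{OPT}$ on some $\delta$-perturbation of some pair in $\mathcal C$.*

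*Proof sketch.* Closure under sums makes the attainable pairs $(a(1),D)$ a convex set, and separation gives (a). The integral in (1) is the inner product of $\mathbf 1_O-x$ with a vector that can be sampled from $g$. Online gradient ascent makes this product at most a small amount on average, which gives (b). For (c), substitution turns a decoy into an instance with $K$ special elements and many ordinary ones. Because $D$ is small, a small perturbation makes the two kinds indistinguishable. See Appendix A. □

The theorem gives a converse to the principle that error should be measured on marginal gains. However an error model is phrased, it admits a constant ratio that tolerates small perturbations *if and only if* it implies an inequality (1), with $\rho>0$, on average marginal gains. In this sense, general matroids also never cost more than cardinality constraints.

### 3.2 FOUR MODELS HAVE CLOSED-FORM PRICES

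Let $r_{\rm sub}$ and $r_{\rm shift}$ be the unique roots in $(0,1)$ of
$$\eta^{r}=e(1-r)\qquad\text{and}\qquad r\big(1+(\eta-1)e^{-1/r}\big)=1-1/e,$$
respectively.

**Theorem 2 (Prices).** *For every $\eta>1$:*

*(a) $\alpha(\mathrm{Gain}_\eta)=1-e^{-1/\eta}$;*

*(b) $\alpha(\mathrm{Sub}_\eta)=\min\{1/\eta,\ r_{\rm sub}\}$;*

*(c) $\alpha(\mathrm{Shift}_\eta)=\min\{1/\eta,\ r_{\rm shift}\}$;*

*(d) $\alpha(\mathrm{Cov}_\eta)=\min\{1/\eta,\ 1-1/e\}$.*

*In (a), (b), (c), and in (d) for $\eta\ge e/(e-1)$, Theorem 1(c) also holds with $\delta=0$. In (d), for each $\varepsilon$, one algorithm with access to $g$ comes within $\varepsilon$ of the price for all $\eta$ simultaneously.*

*Proof sketch.* In (a) the certificate has an exponential density on $[0,1]$. In (b) and (c) it has two exponential pieces, one of which can extend beyond time $1$. The algorithm thus inspects sets larger than the one it will return. Concavity of $a$ carries their value back to time $1$. In (d) the density is a step function with both signs, whose Laplace transform makes the algorithm nearly ignore clients that are already fractionally covered. See Appendix B. □

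**Remark 1 (Value error).** The same program gives $\alpha(\mathrm{Val}_\beta)=0$ for every $\beta\in(0,1)$ (Appendix B.2). This recovers the known impossibility at a fixed value error.

### 3.3 GREEDY AND DETERMINISTIC ALGORITHMS CAN PAY MORE

Anonymous (2027, Lemma 12) bounds greedy's ratio on submodular surrogates from above and leaves its value open for $1<\eta<K$. That bound is exact.

**Proposition 1 (Greedy).** *Let $K\ge2$, $n\ge2K$ and $q=1-1/K$. Under a cardinality constraint, with adversarial ties, the ratio of greedy applied to $g$ on $\mathrm{Sub}_\eta$ is*
$$\min_{0\le m\le K-1}\ \frac{1-mq^m/K}{1+(\eta-1)q^m}.$$

**Proposition 2 (Deterministic algorithms).** *For every $\varepsilon>0$, no deterministic algorithm with $e^{o(n)}$ queries guarantees $\frac{e-1}{e-1+\eta}+\varepsilon$ on $\mathrm{Sub}_\eta$ under all cardinality constraints.*

**Example.** Let $\eta=3/2$ and let $K$ be large. Taking $m\approx0.74K$ shows that greedy guarantees less than $0.523$. Deterministic polynomial-query algorithms guarantee less than $0.534$, while the randomized price exceeds $0.541$. So Theorem 1(b) cannot be derandomized.

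The instances behind the greedy bound are, up to scale, coverage functions that differ only in the weights of clients private to the optimal elements. The bound $0.523$ therefore also applies to $\mathrm{Cov}_{3/2}$, whose price is $0.632$.

## 4 CONCLUSION

For the error models of Definition 1, one linear program supplies both an optimal randomized algorithm and a matching lower bound, up to small oracle perturbations. Its solutions show that the size of an error does not determine its price. At $\eta=3/2$, the price ranges from $0.487$ to $1-1/e$ according to the error's structure.

**Limitations and open questions.** The general theorem obtains its measure nonconstructively, and the algorithm depends on the model. We do not know whether the perturbation can be removed for every model. The price is a worst case over $K$, so better ratios are possible at fixed $K$. Definition 1 excludes independent noise and error bounds that shrink with $n$. A corresponding theorem for deterministic algorithms remains open.

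## REFERENCES

Anonymous. Submodular maximization with predictions: The exact price of error. Under review at ICLR, 2027.

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *STOC*, 2011.

U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

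P. Goundan and A. Schulz. Revisiting the greedy approach to submodular set function maximization. *Optimization Online*, 2007.

C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

A. Hassidim and Y. Singer. Submodular optimization under noise. *COLT*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

T. Horel and Y. Singer. Maximization of approximately submodular functions. *NeurIPS*, 2016.

G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.

M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024. arXiv:2405.00065.

M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2027.

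P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

M. Staib, B. Wilder, and S. Jegelka. Distributionally robust submodular maximization. *AISTATS*, 2019.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A PROOFS FOR SECTION 3.1: THE DUALITY THEOREM

For every set function $h$ and set $A$, differentiating the inclusion probabilities gives
$$\frac{d}{dt}\,\mathbb E\,h(R_t\cup A)=\sum_ix_i\,\mathbb E\,h(i\mid R_t\cup A).\tag{2}$$
If $h$ is monotone submodular, the right side is nonnegative and nonincreasing in $t$. In that case $\mathbb E\,h(R_t\cup A)$ is nondecreasing and concave.

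### A.1 Certificates (Theorem 1(a))

Suppose $\mu$ certifies $\rho$. A configuration with $f(O)=1$ and $\|D\|\le\kappa$ has $a(1)\ge\rho-\kappa\|\mu\|$, where $\|\mu\|$ is the total variation. Hence $\rho\le\alpha(\mathcal C)$.

For the converse, note that $g(i\mid R_t)=0$ unless $i\notin R_t$, an event of probability $e^{-tx_i}$. So $D$ lies in the Banach space $C_0$ of continuous functions on $[0,\infty)$ that vanish at infinity. Let
$$Z=\{(a(1),D):\ \text{configurations with }f(O)=1\}\subseteq\mathbb R\times C_0 .$$

The set $Z$ is convex. Given two configurations, use substitution to put them on disjoint ground sets and to extend each pair to the union, with zero gains on the other part. Take a convex combination of the two pairs, concatenate the rates, and unite the two sets $O$. Then $f(O)$, $a(1)$ and $D$ are the corresponding convex combinations.

Fix $\rho<\alpha(\mathcal C)$. For some $\kappa>0$, the set $Z$ is disjoint from the open convex set
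$$U=\{(v,D):v<\rho,\ \|D\|<\kappa\}.$$
By the Hahn–Banach theorem, some continuous linear functional is strictly larger at every point of $Z$ than at every point of $U$. By the Riesz representation theorem it has the form $\lambda v+\int D\,d\mu$, with $\mu$ a finite signed measure.

Comparing $(1-1/e,0)\in Z$ with $(\rho-1,0)\in U$ gives $\lambda>0$, so we may take $\lambda=1$. Comparing any point of $Z$ with $(v,0)$ and letting $v\uparrow\rho$ gives (1) when $f(O)=1$. Scaling gives (1) in general. □

### A.2 The algorithm (Theorem 1(b))

Delete the loops of the matroid, which is a substitution. Then $f(N)\le n\,\mathrm{OPT}$. Let $P$ be the matroid polytope and $O$ an optimal set. We may assume $\mathrm{OPT}>0$ and $\alpha(\mathcal C)>\varepsilon$.

Let $\mu$ certify $\rho=\alpha(\mathcal C)-\varepsilon/3$, and put $L=\|\mu\|$. By dominated convergence, (1) extends to rates $x\ge0$. Taking $x=0$ shows $L>0$. Let $\sigma=d\mu/d|\mu|\in\{\pm1\}$ be the sign of $\mu$, and let $\hat g$ be the oracle, a $\delta$-perturbation with $\delta\le1$.

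We use swap rounding (Chekuri et al., 2010). Given $x\in P$, and without evaluating any objective, it returns a random independent set $T$. For every monotone submodular $f$, the value $\mathbb Ef(T)$ is at least the expected value of a set containing each $i$ independently with probability $x_i$. Since $x_i\ge1-e^{-x_i}$, this is at least $a(1)$.

**Algorithm.** Start from $x^1=0$. For $k=1,\dots,m$:

1. Draw $t$ from $|\mu|/L$, and draw $R_t$ with rates $x^k$.
2. Using $n+1$ queries, form the vector $v^k$ with $v^k_i=L\,\sigma(t)\,\hat g(i\mid R_t)$.
3. Put $V_k=\sum_{j\le k}\|v^j\|_2^2$ and $s_k=\sqrt{K/V_k}$. Let $x^{k+1}$ be the Euclidean projection of $x^k+s_kv^k$ onto $P$. If $V_k=0$, do not move.

Finally, apply swap rounding to $x^k$ for a uniformly random $k\le m$.

The regret calculation is standard (Zinkevich, 2003; Duchi et al., 2011). Rounds with $V_k=0$ contribute nothing. In the others, projection does not increase the distance to $\mathbf 1_O$, so
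$$\langle v^k,\mathbf 1_O-x^k\rangle\le\frac{\|x^k-\mathbf 1_O\|_2^2-\|x^{k+1}-\mathbf 1_O\|_2^2}{2s_k}+\frac{s_k}2\|v^k\|_2^2 .$$
Squared distances in $P$ are at most $2K$, the steps $s_k$ are nonincreasing, and $\sum_k\|v^k\|_2^2/\sqrt{V_k}\le2\sqrt{V_m}$. The sum over $k$ is therefore at most $2\sqrt{KV_m}$. Boundedness gives $|v_i^k|\le3\Lambda Ln\,\mathrm{OPT}$, and hence
$$\frac1m\sum_k\langle v^k,\mathbf 1_O-x^k\rangle\le6\Lambda L\sqrt{n^3K/m}\ \mathrm{OPT}.\tag{3}$$

Let $a_k$ and $D_k$ belong to the rates $x^k$. The perturbation changes each coordinate of $v^k$ by at most $L\delta\,\mathrm{OPT}/K$, and $\|\mathbf 1_O-x^k\|_1\le2K$. Thus
$$\mathbb E\big[\langle v^k,\mathbf 1_O-x^k\rangle\,\big|\,x^k\big]\ \ge\int D_k\,d\mu-2L\delta\,\mathrm{OPT}\ \ge(\rho-2L\delta)\mathrm{OPT}-a_k(1).$$
Averaging over $k$ and using (3),
$$\mathbb Ef(T)\ge\Big(\rho-2L\delta-6\Lambda L\sqrt{n^3K/m}\Big)\mathrm{OPT}.\tag{4}$$
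Take $\delta=\min\{1,\varepsilon/(6L)\}$ and $m=\lceil(18\Lambda L/\varepsilon)^2n^3K\rceil$. □

### A.3 The lower bound (Theorem 1(c))

A *profile* is a continuous function $F$ on $[0,\infty)\times[0,1]$ with $F(0,0)=0$. Given a $K$-set $B\subseteq[n]$, its *count function* is
$$F_B(S)=F\big(|S\setminus B|/K,\ |S\cap B|/K\big).$$
If the partial derivatives of $F$ are nonnegative and nonincreasing in each variable, then $F_B$ is monotone submodular.

Call a profile $G$ *blind* if, for some $\tau\in(0,1]$ and $t_0\ge1$,
$$G(t,y)=G(t+y,0)\qquad\text{whenever }y\le\tau\text{ or }t\ge t_0.$$

**Lemma 1 (Hiding).** *Let $F$ be a nondecreasing profile, $G$ a blind profile, and $\gamma>0$. There are $c>0$ and an integer $\ell$ such that, for all large $K$ and $n=\ell K$, the following holds. Every randomized algorithm that makes at most $e^{cn}$ queries to $G_B$ and returns at most $K$ elements has $\mathbb EF_B(T)\le F(1,0)+\gamma$ for some $B$.*

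*Proof.* Shrink $\tau$ so that $F(1,\tau)\le F(1,0)+\gamma/2$. Put $\ell=\lceil2(t_0+1)/\tau\rceil$, and choose $B$ uniformly at random.

A fixed set $S$ with $|S|\ge(t_0+1)K$ has $t\ge t_0$. For a smaller set, $y=|S\cap B|/K$ has mean $|S|/n\le\tau/2$. Hoeffding's (1963) inequality for $K$ samples without replacement gives $\Pr[y>\tau]\le e^{-\tau^2K/2}$.

Fix the algorithm's random bits, and run it for at most $Q=e^{cn}$ queries against the oracle $S\mapsto G(|S|/K,0)$. If it returns no feasible set, take its output to be $\emptyset$. This run does not depend on $B$.

Except with probability $(Q+1)e^{-\tau^2K/2}$, all its answers agree with $G_B$ and its output has $y\le\tau$. In that event, induction over the queries shows that the true run is identical, so its value is at most $F(1,\tau)$. Otherwise its value is at most $F(1,1)$. With $c=\tau^2/(4\ell)$ the failure probability tends to zero. Average over the random bits, and choose a set $B$ on which the value is at most the average. □

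Now fix $\varepsilon,\delta\in(0,1]$, and put $\gamma=\varepsilon/3$ and $\kappa=\delta\gamma/6$. Choose a configuration with
$$f(O)=1,\qquad\|D\|\le\kappa,\qquad a(1)\le\alpha(\mathcal C)+\gamma .$$

*Step 1: profiles inside the model.* Let $O_y$ contain each element of $O$ independently with probability $y$, independently of $R_t$. Define
$$F(t,y)=\mathbb Ef(R_t\cup O_y)+\gamma(t+y),\qquad G(t,y)=\mathbb Eg(R_t\cup O_y)+\gamma\,g(O)(t+y).$$
We claim that $(F_B,G_B)\in\mathcal C$ for all $n$, $K$ and $B$.

For $i\notin B$, let $A_i$ be an independent copy of $R_{1/K}$. Distribute the elements of $O$ independently and uniformly among the sets $A_i$ with $i\in B$. If $S$ has counts $(t,y)$, then $\bigcup_{i\in S}A_i$ is distributed as $R_t\cup O_y$. So the expectation terms form a finite convex combination of substitutions.

Next, substitute $O$ for one element $i$ and $\emptyset$ for all others. This gives the pair $\mathbf 1[i\in S]\,(1,g(O))$. Summing over $i$ with weights $\gamma/K$ gives the linear terms, and the claim follows.

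*Step 2: the asymmetry is small where it matters.* Put $E(t,y)=G(t,y)-G(t+y,0)$. The linear terms cancel in $E$.

The function $\mathbb Eg(R_t\cup O_y)$ is a polynomial in $y$ and the numbers $e^{-tx_i}$. It equals $g(N)$ when all these numbers vanish. All rates are positive, so $E$ and its first derivatives tend to zero as $t\to\infty$, uniformly in $y$. The second derivatives of $E$ are bounded by some $M\ge1$. By (2),
$$E(t,0)=0,\qquad\partial_tE(t,0)=0,\qquad\partial_yE(t,0)=D(t).$$
Take $\tau=\kappa/(2M)$. For $y\le2\tau$ we obtain
$$|\partial_tE|\le2\kappa,\qquad|\partial_yE|\le2\kappa,\qquad|E|\le4\kappa\tau.\tag{5}$$
Choose $t_0\ge1$ so that (5) also holds for all $y$ when $t\ge t_0-1$.

*Step 3: removing the asymmetry.* Let
$$\omega(t,y)=\min\big\{1,\ \max\{0,\ 2-y/\tau,\ t-t_0+1\}\big\},\qquad\hat G=G-\omega E .$$
Where $y\le\tau$ or $t\ge t_0$, we have $\omega=1$, so $\hat G(t,y)=G(t+y,0)=\hat G(t+y,0)$. Thus $\hat G$ is blind.

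The function $\omega$ is $(1/\tau)$-Lipschitz in each variable, and (5) holds on its support. Hence $\omega E$ is $6\kappa$-Lipschitz in each variable. The marginal gains of $\hat G_B$ and $G_B$ therefore differ by at most $6\kappa/K=\delta\gamma/K$.

Every gain $F_B(i\mid S)$ with $i\notin S$ is at least $\gamma/K$, and $\mathrm{OPT}\ge F(0,1)\ge1$. So $\hat G_B$ is a $\delta$-perturbation of $G_B$. Lemma 1, applied to $F$ and $\hat G$, gives a set $B$ with
$$\mathbb EF_B(T)\le a(1)+2\gamma\le(\alpha(\mathcal C)+\varepsilon)\mathrm{OPT}.\qquad\square$$

## B PROOFS FOR SECTION 3.2: THE FOUR PRICES

### B.1 Lower bounds with an exact oracle

Suppose $G$ is blind and all count pairs $(F_B,G_B)$ lie in $\mathcal C$. Lemma 1 then rules out ratios above $F(1,0)/F(0,1)$ with an exact oracle. By Theorem 1(b), this ratio also bounds $\alpha(\mathcal C)$ from above.

The profiles $F=t/\eta+y$ and $G=t+y$ give modular pairs in $\mathrm{Cov}_\eta$. So all four prices are at most $1/\eta$, with an exact oracle. For parts (b) and (c) we also use
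$$G_0(t,y)=1-e^{-t}(1-y).$$

**Lemma 2 (Smoothing).** *For every $\gamma\in(0,1]$ there is a profile $H$ with $0\le H\le\gamma$, nonnegative first partial derivatives and nonpositive second partial derivatives, such that $G_0+H$ is blind.*

*Proof.* We have $G_0(t,y)-G_0(t+y,0)=e^{-t}p(y)$, where $p(y)=e^{-y}-1+y$.

Put $\tau=\gamma/28$. Multiply $p''$ by a continuous cutoff with values in $[0,1]$, equal to $1$ on $[0,\tau]$ and to $0$ beyond $2\tau$. Integrate twice from $0$ to obtain $p_\tau$. This function is convex and equals $p$ on $[0,\tau]$. It satisfies $0\le p_\tau\le p$ and $0\le p_\tau'\le2\tau$.

Let $\chi$ be a $C^2$ function rising from $0$ on $t\le t_0-1$ to $1$ on $t\ge t_0$, with $|\chi'|,|\chi''|\le10$. Define
$$H=\gamma\big(1-e^{-(t+y)/2}\big)-e^{-t}p_\tau(y)-\chi(t)e^{-t}\big(p(y)-p_\tau(y)\big).$$
If $y\le\tau$ or $t\ge t_0$, the last two terms sum to $-e^{-t}p(y)$. So $G_0+H$ is blind. For the derivatives, consider the three terms in turn.

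- The first has first partials at least $\gamma e^{-t/2}/7$ and second partials at most $-\gamma e^{-t/2}/7$.
- The second has $\partial_{yy}\le0$. Its other partials of order one and two are at most $2\tau e^{-t}\le\gamma e^{-t/2}/14$ in absolute value.
- The third vanishes for $t\le t_0-1$. Its partials of order one and two are at most $31e^{-t}$ in absolute value.

Choose $t_0$ with $31e^{-(t_0-1)/2}\le\gamma/14$. All derivatives then have the required signs. Finally $H(0,0)=0$, so $H\ge0$, and $H\le\gamma$ by its definition. □

Let $A(0)=0$, and let $A'$ be continuous, nonnegative, nonincreasing and integrable. Define
$$F^A(t,y)=(1-y)A(t)+yA(\infty).$$
Its partial derivatives are $(1-y)A'(t)$ and $\int_t^\infty A'$, so its count functions are monotone submodular. The choice $A'=e^{-t}$ gives $G_0$. Consequently, if $e^{-t}/\eta\le A'\le e^{-t}$, the count pairs of $(F^A,G_0)$ lie in $\mathrm{Sub}_\eta$.

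Both $\mathrm{Sub}_\eta$ and $\mathrm{Shift}_\eta$ contain $(H_B,H_B)$. Add this pair and let $\gamma\to0$. For either model $\mathcal C$ we obtain, with an exact oracle,
$$\text{all count pairs of }(F^A,G_0)\text{ lie in }\mathcal C\quad\Longrightarrow\quad\alpha(\mathcal C)\le A(1)/A(\infty).\tag{6}$$

### B.2 Marginal-gain error (Theorem 2(a))

*Certificate.* The error bounds, submodularity of $f$ and (2) give
$$D(t)\ge f(O)-a(t)-\eta a'(t).$$
Integrating against $\eta^{-1}e^{(t-1)/\eta}\,dt$ on $[0,1]$ yields (1) with $\rho=1-e^{-1/\eta}$.

*Decoy.* Let $N=O\cup\{z\}$ with $|O|=m\ge2$. Put
$$f(S)=\begin{cases}|S|/m,&z\notin S,\\ 1+1/m,&z\in S,\end{cases}\qquad g(S)=\eta f(S)-\frac{\eta-1}{m}\mathbf 1[S\ne\emptyset].$$
The gains of $g$ are $\eta$ times those of $f$, except at $\emptyset$. There they remain within the allowed range, because every singleton has $f\ge1/m$.

Give $z$ rate $1/\eta$, and give each element of $O$ rate $\xi$. At $\xi=0$,
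$$D(t)=-\frac{e^{-t/\eta}}{\eta m},\qquad a(1)=\Big(1+\frac1m\Big)\big(1-e^{-1/\eta}\big).$$
All gains vanish once $z\in R_t$. So, for fixed $m$ and $\eta$, a small positive $\xi$ changes $D(t)$ by $O(\xi(1+t)e^{-t/\eta})$, which is uniformly small. Letting $\xi\to0$ and then $m\to\infty$ proves (a).

*Exact oracle.* Let $1<\eta'<\eta$. A $\delta$-perturbation of a surrogate in $\mathrm{Gain}_{\eta'}$, divided by $1-\delta$, gives a pair in $\mathrm{Gain}_\eta$ once $(\eta'+\delta)/(1-\delta)\le\eta$. Apply Theorem 1(c) with $\eta'$ close to $\eta$. □

*Proof of Remark 1.* Start from the pair $(f,g/\eta)$ above. Add an element with zero gains, and choose its rate so that all rates sum to $m$. Then add $\theta\,\mathbf 1[S\ne\emptyset]$ to both functions.

This changes $D$ by $\theta(m-\sum_ix_i)e^{-t\sum_ix_i}=0$. The two functions differ by at most $1/m$, so the pair lies in $\mathrm{Val}_\beta$ when $m\ge1/(\beta\theta)$. Hence $\alpha(\mathrm{Val}_\beta)\le1-e^{-1/\eta}+\theta$ for all $\eta>1$ and $\theta>0$. □

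### B.3 Submodular surrogates (Theorem 2(b))

We first record two facts that hold whenever $g$ is monotone submodular. Put
$$\varphi(t)=\mathbb Eg(R_t),\qquad\psi(t)=\mathbb Eg(R_t\cup O),\qquad I_u=\int_0^ue^{t-u}D(t)\,dt .$$
Submodularity and (2) give $D\ge\psi-\varphi-\varphi'$. Multiplying by $e^{t-u}$ and integrating by parts,
$$\varphi(u)+I_u\ \ge\ (1-e^{-u})\psi(0)+\int_0^u(1-e^{t-u})\psi'(t)\,dt.\tag{7}$$
Also, $\psi'$ is nonnegative and nonincreasing. By Chebyshev's integral inequality,
$$\zeta\text{ nonincreasing on }[0,u]\ \text{ and }\ \int_0^u\zeta\ge0\quad\Longrightarrow\quad\int_0^u\zeta\,\psi'\ge0.\tag{8}$$

*Certificate.* Let $\rho=\min\{1/\eta,r_{\rm sub}\}$. Then $1\le\eta^\rho\le e(1-\rho)$. For $s\in[0,1]$ put $u=s+(1-s)/\rho\ge1$. Since $(1-\rho)s+\rho u=1$, concavity gives
$$a(1)\ge(1-\rho)a(s)+\rho\,a(u).$$
Write $b=\mathbb Ef(R_u\cup O)$. Summing the error bounds along chains gives
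$$a(s)\ge\frac{\varphi(s)}\eta,\qquad b-a(u)\le\psi(u)-\varphi(u),\qquad b-f(O)\ge\frac{\psi(u)-\psi(0)}\eta .$$
Combine these with (7) at $s$ and at $u$:
$$a(1)+\frac{1-\rho}{\eta}I_s+\rho I_u-\rho f(O)\ \ge\ c_0\psi(0)+\int_0^u\zeta\,\psi',\tag{9}$$
where
$$c_0=\frac{(1-\rho)(1-e^{-s})}\eta-\rho e^{-u},\qquad\zeta(t)=\frac{1-\rho}\eta\,(1-e^{t-s})_++\rho\Big(\frac1\eta-e^{t-u}\Big).$$
The function $\zeta$ is nonincreasing, and
$$c_0+\int_0^u\zeta=\frac{(1-\rho)s+\rho u}{\eta}-\rho=\frac1\eta-\rho\ge0 .$$

At $s=0$ we have $c_0<0$. At $s=-\ln(1-\rho)\le1$ we have
$$c_0=\rho(1-\rho)\big(1/\eta-e^{-(1-s)/\rho}\big)\ge0,$$
because $\eta^\rho\le e(1-\rho)$. Choose $s$ between these two values with $c_0=0$. By (8), the right side of (9) is nonnegative, so (9) is a certificate for $\rho$.

*Hard profile.* Put $r=r_{\rm sub}$ and $s=-\ln(1-r)$. Then $1-s=r\ln\eta$, so $s\le1\le s+\ln\eta$. Define
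$$A'(t)=\begin{cases}e^{-t}/\eta,&t\le s,\\ e^{-s}/\eta,&s\le t\le s+\ln\eta,\\ e^{-t},&t\ge s+\ln\eta.\end{cases}$$
This function is continuous, nonincreasing, and lies between $e^{-t}/\eta$ and $e^{-t}$. Moreover
$$\eta A(1)=r+r(1-r)\ln\eta,\qquad\eta A(\infty)=1+(1-r)\ln\eta .$$
The ratio is $r$, and (6) applies. □

### B.4 Distribution shift (Theorem 2(c))

*Certificate.* Let $\rho=\min\{1/\eta,r_{\rm shift}\}$ and $h=(\eta f-g)/(\eta-1)$. Both $h$ and $g-h$ are nonnegative combinations of the $h_j$. For $1\le u\le1/\rho$, concavity and then monotonicity of $h$ and $g-h$ give
$$\mathbb Eh(R_1)\ \ge\ \rho\,\mathbb Eh(R_u)\ \ge\ \rho\big(h(O)-\psi(u)+\varphi(u)\big).$$
Use $\eta f=g+(\eta-1)h$, and apply (7) at $1$ and at $u$:
$$\eta\big(a(1)-\rho f(O)\big)+I_1+(\eta-1)\rho I_u\ \ge\ c_0\psi(0)+\int_0^u\zeta\,\psi',$$
where now
$$c_0=1-\frac1e-\rho-(\eta-1)\rho e^{-u},\qquad\zeta(t)=(1-e^{t-1})_+-(\eta-1)\rho e^{t-u}.$$
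Again $\zeta$ is nonincreasing, and $c_0+\int_0^u\zeta=1-\eta\rho\ge0$.

The coefficient $c_0$ increases with $u$. At $u=1/\rho$ it is nonnegative, and it is zero there if $\rho=r_{\rm shift}$. If $c_0\le0$ at $u=1$, choose $u$ with $c_0=0$. Then (8) gives a certificate for $\rho$.

Otherwise $c_0>0$ at $u=1$. This forces $\rho=1/\eta$, and the inequality $c_0>0$ reads $\eta>(e-1)/(e-2)$. Hence
$$e(1-1/\eta)>e/(e-1)>e^{1/e}\ge\eta^{1/\eta}.$$
So $r_{\rm sub}\ge1/\eta$, and part (b) certifies $1/\eta$ on the larger model $\mathrm{Sub}_\eta$.

*Hard profile.* Put $r=r_{\rm shift}$, and define
$$A_1'=\min\{e^{-t},e^{-1/r}\},\qquad A_2'=e^{-t}-A_1',\qquad A=A_1+A_2/\eta,$$
with $A_1(0)=A_2(0)=0$. Both derivatives are nonnegative and nonincreasing. Since $G_0=F^{A_1}+F^{A_2}$ and $F^A=F^{A_1}+F^{A_2}/\eta$, the count pairs lie in $\mathrm{Shift}_\eta$. Finally,
$$\eta A(1)=1-\frac1e+(\eta-1)e^{-1/r},\qquad\eta A(\infty)=1+(\eta-1)\Big(1+\frac1r\Big)e^{-1/r}.$$
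The defining equation of $r$ makes the ratio equal to $r$, and (6) applies. □

*The thresholds in Table 1.* Put $z=1/\eta$. Then $z\le r_{\rm sub}$ exactly when $-z\ln z-\ln(1-z)\le1$, and $z\le r_{\rm shift}$ exactly when $(1-z)(1-e^{-1/z})\ge1/e$. Each condition persists as $z$ decreases. They hold at $\eta=2.1$ and $\eta=1.8$, respectively.

### B.5 Coverage (Theorem 2(d))

Both upper bounds were shown above. Let $\rho=\min\{1/\eta,1-1/e\}$ and $\varepsilon\in(0,1)$. By the Weierstrass theorem, there is a polynomial $Q(z)=\sum_kQ_kz^k$ with $0\le Q\le1$ on $[0,1]$ and
$$Q(e^{-\lambda})\ge1-\varepsilon\ \text{ for }0\le\lambda\le1,\qquad Q(e^{-\lambda})\le\varepsilon\ \text{ for }\lambda\ge1+\varepsilon .$$
Let $\mu$ have density $\rho Q_k$ on $[k,k+1)$. With $V=(1-e^{-\lambda})/\lambda$,
$$\int e^{-\lambda t}\,d\mu(t)=\rho\,V\,Q(e^{-\lambda}).$$

We show that $\mu$ certifies $\rho-\varepsilon$. By linearity it suffices to treat one term $\mathbf 1[S\cap A\ne\emptyset]$ with $A\ne\emptyset$, surrogate weight $1$, and true weight $\theta\in[\rho,1]$. Put $\lambda=\sum_{i\in A}x_i$ and $m=|O\cap A|$. Then $D(t)=(m-\lambda)e^{-\lambda t}$, and we must prove
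$$\theta(1-e^{-\lambda})+\rho(m-\lambda)V\,Q(e^{-\lambda})\ \ge\ (\rho-\varepsilon)\,\theta\,\mathbf 1[m\ge1].$$
For $m=0$ the left side is $(1-e^{-\lambda})(\theta-\rho Q(e^{-\lambda}))\ge0$. The left side is nondecreasing in $m$, so only $m=1$ remains.

*Case $\lambda>1$.* The first term is at least $\theta\rho$. Since $(\lambda-1)V\le\min\{1,\lambda-1\}$, the second term is at least $-\rho\varepsilon\ge-\theta\varepsilon$.

*Case $\lambda\le1$.* Replacing $Q$ by $1$ changes the left side by at most $\rho\varepsilon\le\theta\varepsilon$. So it suffices to show
$$\theta(1-e^{-\lambda}-\rho)+\rho(1-\lambda)V\ge0 .$$
This is clear if $1-e^{-\lambda}\ge\rho$. Otherwise the worst case is $\theta=1$, where the inequality reads
$$1/V\le(1-\lambda)+\lambda/\rho .$$
The function $1/V=\frac\lambda2+\frac\lambda2\coth\frac\lambda2$ is convex, because $(z\coth z)''=2(z\coth z-1)/\sinh^2z\ge0$. It tends to $1$ as $\lambda\to0$ and equals $e/(e-1)\le1/\rho$ at $\lambda=1$. This proves the inequality.

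Finally, the algorithm's iterates do not change when $\mu$ is multiplied by a positive constant, so they do not depend on $\eta$. We may take $\Lambda=\eta$, and then $\Lambda L\le\sum_k|Q_k|$. By (4), one number of iterations serves all $\eta$. □

## C PROOFS FOR SECTION 3.3: GREEDY AND DETERMINISTIC ALGORITHMS

### C.1 Proof of Proposition 1

Let $\rho\le1$ be the stated minimum. For each $m$, Lemma 12 of Anonymous (2027) constructs an instance with a submodular surrogate on which greedy attains the $m$-th term. We prove the matching guarantee.

Let $O$ be optimal for $f$, and let $T$ be greedy's output. Scale both functions so that $g(O)=1$. Put $v=g(O\mid T)\in[0,1]$ and $W(v)=1+(\eta-1)v$.

At a state $S\subseteq T$, greedy's surrogate gain is at least $g(O\mid S)/K\ge\max\{1-g(S),v\}/K$. Use the first bound for $m$ steps and the second for the rest. This gives
$$g(T)\ge\ell_m(v):=1-q^m+\frac{K-m}K\,v\qquad(0\le m\le K).$$
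For $0\le m\le K-1$,
$$\ell_m(q^m)=\ell_{m+1}(q^m)=1-mq^m/K\ge\rho W(q^m).$$
For $1\le m\le K-1$, the affine function $\ell_m-\rho W$ is therefore nonnegative on $[q^m,q^{m-1}]$. On $[0,q^{K-1}]$ we have $\ell_K\ge\rho W$, because $\ell_K$ is constant and $W$ is nondecreasing. Hence $g(T)\ge\rho W(v)$.

The error bounds give
$$f(O)\le f(T\cup O)-\frac{g(T\mid O)}\eta\le f(T)+v-\frac{g(T)+v-1}{\eta}.$$
That is, $\eta f(O)\le\big(\eta f(T)-g(T)\big)+W(v)$. The bracket is nonnegative, so
$$\rho\,\eta f(O)\le\big(\eta f(T)-g(T)\big)+g(T)=\eta f(T).\qquad\square$$

### C.2 Proof of Proposition 2

Apply Lemmas 1 and 2 with $F=G=G_0+H$. For every small $\gamma>0$, this gives a monotone submodular $g$ and a feasible set $B$ such that the algorithm's output satisfies
$$z:=g(T)/g(B)\le1-1/e+2\gamma .$$
The output is determined by $g$, so we may now choose
$$f(S)=\frac{g(S)+(\eta-1)\,g(S\mid T)}{\eta}.$$
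This function is monotone submodular. Since $0\le g(i\mid S\cup T)\le g(i\mid S)$, the pair $(f,g)$ lies in $\mathrm{Sub}_\eta$.

We have $\eta f(T)=g(T)$ and $\eta f(B)\ge g(B)+(\eta-1)(g(B)-g(T))$. Therefore
$$\frac{f(T)}{\mathrm{OPT}}\le\frac{z}{1+(\eta-1)(1-z)}.$$
The right side increases with $z$ and equals $\frac{e-1}{e-1+\eta}$ at $z=1-1/e$. Taking $\gamma$ small proves the proposition. □
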